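# Sharp Width Lower Bounds for Naive Rare-Event Confidence Intervals Valid under Every Hit Target and Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence intervals for a rare-event probability that use only the number of hits $s$ and the number of trials $n$. Bai and Lam studied such intervals separately for a fixed sample size and for a fixed hit target. We determine how tight they can be when one formula must be valid for every run that stops at a hit target or a budget, whichever comes first. Every such nonrandomized confidence set is wider than the normality interval by at least $(1-o(1))/n$, on average over smooth windows of outcomes in which $s$ is large and $s/n$ is bounded away from 1. The Clopper–Pearson interval attains this bound. We assume neither equal tails, nor monotonicity, nor connectedness. If randomization is allowed, the sharp constant is $(1-s/n)/2$ instead of 1. We also find the next term in the rare-event limit, for nonrandomized intervals whose rescaled endpoints converge and whose limiting upper endpoint is nondecreasing. There, the largest relative saving over Clopper–Pearson that can be sustained for all large $s$ is asymptotically $1/(72s)$, at every confidence level.

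*Keywords:* rare-event estimation; confidence interval; stopping rule; Clopper–Pearson interval; lower bound

## 1. Introduction

We consider confidence intervals (CIs) for a small probability $p$, computed from $s$ hits in $n$ independent trials. Bai and Lam [1] study them in two settings. In the *standard* setting $n$ is fixed. Under *targeted stopping*, sampling continues until $s$ reaches a target. They construct valid confidence bounds within $O(1/n)$ of the central limit theorem (CLT) bounds, with unspecified constants; in the standard setting this covers the upper bound only. When coverage must be guaranteed, they recommend the Exact CI as the tightest valid choice. This leaves open how much narrower a valid interval could be.

Several lines of work address this question when the design is known. For fixed $n$, the Exact CI of Clopper and Pearson [4] is wider than the CLT CI by about $1/n$ [16]. It is shortest, under regularity conditions, when each tail error is separately held at $\alpha/2$ [17, 19]. Without equal tails it is not shortest, as the intervals of Sterne [14], Crow [5], Blyth and Still [3] and Blaker [2] show, and randomization removes the extra $1/n$ altogether [15]. Targeted stopping has its own optimized procedures [6, 11]. At the other extreme, intervals valid under *all* stopping rules cannot stay within a constant factor of the CLT width [13].

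A simulation run, however, often has both a hit target and a budget, and its report often contains only $s$ and $n$. We therefore ask for one formula that is valid whatever the target and the budget were. This combines the two settings of [1], where the CLT and Wilson's formulas are likewise used unchanged in both.

Our main message is that the extra $1/n$ of the Exact CI then becomes unavoidable on average. It is usually blamed on discreteness and equal tails. Yet unequal tails cannot reduce it, and for rare events randomization removes only half of it. To our knowledge, these are the first bounds showing that the Clopper–Pearson width is optimal to order $1/n$ without an equal-tails restriction. They concern formulas valid for all targets and budgets, and do not apply to an interval tailored to one known design.

Section 2 sets up the problem, Section 3 lists the intervals, and Section 4 summarizes the results. Sections 5 and 6 contain the developments, and Section 7 concludes. Proofs not given in the text are in the appendix.

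## 2. Problem Setting and Motivation

Let $X_n$ be the number of hits in the first $n$ i.i.d. Bernoulli($p$) trials, and let $\tau_k$ be the time of the $k$th hit. Write $f_n(s)=\mathbb P_p(X_n=s)$ and $\hat p=s/n$. Fix $\alpha\in(0,1)$ and put $z=z_{1-\alpha/2}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Definition 1 (Capped Stopping).** For integers $k,m\ge1$, the design $(k,m)$ stops at $T=\min(\tau_k,m)$ and returns the outcome $(X_T,T)$.

The standard setting is the case $k>m$. Targeted stopping is the limit $m\to\infty$.

**Definition 2 (Design-Free Rule).** A *rule* assigns a Borel set $C(s,n)\subset[0,1]$ to each outcome. A *randomized* rule may also depend, measurably, on a random variable independent of the data. A rule is *design-free* if $\mathbb P_p(p\in C(X_T,T))\ge1-\alpha$ for all $p\in(0,1)$ and all designs $(k,m)$.

Fix $p$, and let $r(s,n)$ be the probability that $p\notin C(s,n)$. Then the requirement reads

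$$\sum_{s<k}f_m(s)\,r(s,m)+\sum_{j=k}^m\frac kj f_j(k)\,r(k,j)\le\alpha. \tag{1}$$

We measure tightness by the Lebesgue measure $|C(s,n)|$, averaged over the randomization if there is any. The *excess* over the CLT CI, in units of $1/n$, is

$$e_C(s,n)=n|C(s,n)|-2z\sqrt{s(1-\hat p)}.$$

To see that (1) is a real restriction, consider Blaker's CI with $\alpha<1/2$. It is contained in the Exact CI, and at $s=1$ it excludes $p$ whenever $1-(1-p)^n<\alpha$. Use the design $(1,m)$, and take $p$ just above $1-(\alpha/2)^{1/m}$. The CI misses $p$ if no hit occurs, which has probability close to $\alpha/2$. It also misses $p$ if the first hit comes at a time $n$ with $1-(1-p)^n<\alpha$, which has probability close to $\alpha$ for large $m$. At a nominal 5%, the error thus approaches at least 7.5%. Our lower bound implies that every rule which shortens the Exact CI at order $1/n$ on average must also violate (1), unless it is randomized.

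## 3. Overview of Confidence Intervals

Three intervals will attain our bounds. Throughout, "Exact CI" means the standard-setting formula.

**Definition 3 (Exact CI).** $C^E(s,n)$ consists of all $p$ with $\mathbb P_p(X_n\le s)\ge\alpha/2$ and $\mathbb P_p(X_n\ge s)\ge\alpha/2$.

**Definition 4 (Randomized CI).** Let $U$ be uniform on $[0,1]$. Then $C^R(s,n)$ consists of all $p$ with

$$\mathbb P_p(X_n\le s)-Uf_n(s)\ge\alpha/2,\qquad \mathbb P_p(X_n\ge s)-U\hat p f_n(s)\ge\alpha/2.$$

This modifies Stevens' interval [15]; the factor $\hat p$ is what makes it design-free. Each left side is a mixture of two binomial tails and is monotone in $p$, so $C^R$ is an interval.

**Definition 5 (Refined CI).** Put $a_0=\alpha/4$ and, for $s\ge1$,

$$a_s=\max\Big\{\frac\alpha4,\ \frac\alpha2-\frac{\varphi(z)}{6\sqrt s}\Big\}.$$

Let $\nu(x)$ be the largest integer $y$ for which some binomial variable $X$ satisfies

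$$\mathbb P(X\le x+1)\ge\alpha/2,\qquad \mathbb P(X\ge y-1)\ge a_{y-1}.$$

Put $b_s=\alpha-a_{\nu(s)}$. Then $C^*(s,n)$ consists of all $p$ with $\mathbb P_p(X_n\le s)\ge b_s$ and $\mathbb P_p(X_n\ge s)\ge a_s$.

Chebyshev's inequality shows that $\nu(x)$ is finite. Also $\nu$ is nondecreasing, $\nu(x)\ge x+2$, and $b_s\ge\alpha/2$.

## 4. Summary of Main Results

Table 1 lists the least possible excess, up to lower-order terms.

| Design-free rules | Least excess | Sense | Attained by |
|---|---|---|---|
| All nonrandomized sets | $1$ | Window average (Theorem 3) | Exact CI |
| All randomized sets | $(1-\hat p)/2$ | Window average (Theorem 3) | Randomized CI |
| Regular intervals (Definition 6) | $1+\dfrac{z(2z^2+3)}{36\sqrt s}$ | $n\to\infty$, then upper limit in $s$ (Theorem 4) | Refined CI |

*Table 1: Summary of the bounds.*

- The $O(1/n)$ distance from the CLT CI obtained in [1] cannot be replaced by $o(1/n)$ for any design-free rule, even a randomized one.
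- The first two rows hold for all $\hat p$ bounded away from 1, and not only for rare events.
- The Exact CI is not optimal at the next order, but the room is small. At the 95% level, regular intervals can save about $0.054/\sqrt s$ units of $1/n$.

## 5. Developments under Capped Stopping

### 5.1. Derivation of Valid Confidence Intervals

We use the stage-wise ordering of sequential analysis; see [9]. The validity of the Exact CI is a direct consequence of this ordering, and we do not claim it as new. Order the possible outcomes of the design $(k,m)$ as

$$(0,m)\prec(1,m)\prec\dots\prec(k,m)\prec(k,m-1)\prec\dots\prec(k,k),$$

where the list ends at $(m,m)$ if $k>m$. Let $\Omega$ be the random outcome. Each possible outcome $\omega=(s,n)$ satisfies

$$\mathbb P_p(\Omega\prec\omega)=\mathbb P_p(X_n<s),\qquad \hat pf_n(s)\le\mathbb P_p(\Omega=\omega)\le f_n(s). \tag{2}$$

**Exact and Randomized CIs.** The two quantities

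$$\mathbb P_p(\Omega\prec\omega)+(1-U)\mathbb P_p(\Omega=\omega),\qquad \mathbb P_p(\Omega\succeq\omega)-U\,\mathbb P_p(\Omega=\omega)$$

are each uniform when evaluated at $\omega=\Omega$. By (2), they are at most the respective left sides in Definition 4. Hence each inequality there fails with probability at most $\alpha/2$. So $C^R$ is design-free, and so is the larger $C^E$.

**Refined CI.** Call an outcome *low* if it violates the inequality involving $b_s$, and *high* if it violates the one involving $a_s$. Let $x$ be the hit count of the last low outcome, and $y$ that of the first high outcome. If either kind is absent, (2) bounds the error by $\alpha$. Otherwise (2) bounds it by $b_x+a_y$, and it suffices to show $y\le\nu(x)$.

This is clear if $y\le x+2$. If $y>x+2$, then $(x+1,m)$ is an outcome that is not low, and $(y-1,m)$ is an outcome that is not high. Thus $X=X_m$ meets the conditions defining $\nu(x)$. We have proved the following.

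**Theorem 1 (Validity under Capped Stopping).** *The Exact, Randomized and Refined CIs are design-free.*

### 5.2. Analyses of Widths

We first record what the first two intervals achieve. The expansion for $C^E$ is known [16]; we need it uniformly in $\hat p$.

**Theorem 2 (Widths of the Exact and Randomized CIs).** *Uniformly as $\hat\sigma=\sqrt{s(1-\hat p)}\to\infty$,*

$$e_{C^E}(s,n)=1+O(1/\hat\sigma),\qquad e_{C^R}(s,n)=\frac{1-\hat p}{2}+O(1/\hat\sigma).$$

The reason that nothing does better is easiest to see informally, for small $p$ and increasing endpoints $[l(s),u(s)]/n$. Take the target $k$, and a budget $m$ with $pm$ just above $u(k-1)$. The CI misses $p$ whenever the budget runs out, and also whenever $p\tau_k<l(k)$. Hence $[l(k),u(k-1)]$ must contain $p\tau_k$ with probability about $1-\alpha$, and its length must be at least about $2z\sqrt k$. The actual width $u(k-1)-l(k-1)$ is larger by $l(k)-l(k-1)$, which is 1 on average.

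For arbitrary sets we use a different argument, which compares (1) across many targets and budgets at once. We state the bound for averages over windows. Fix $\gamma>1$, $\rho\in(0,1)$, and a nonzero Lipschitz function $\psi:\mathbb R^2\to[0,\infty)$ vanishing outside $[1,\gamma]^2$. For $S,N$ with $\gamma S\le\rho N$, put

$$W(s,n)=\psi(s/S,n/N)^2,\qquad \langle F\rangle=\frac{\sum_{s,n}W(s,n)F(s,n)/n}{\sum_{s,n}W(s,n)/n}.$$

The window may be narrow, and $S/N$ may tend to zero at any rate.

**Theorem 3 (Width Lower Bound under Capped Stopping).** *There is a function $\varepsilon(S)\to0$ as $S\to\infty$, depending only on $\alpha,\gamma,\rho,\psi$, such that the following hold whenever $\gamma S\le\rho N$.*

*(a) Every nonrandomized design-free rule satisfies $\langle e_C\rangle\ge1-\varepsilon(S)$.*

*(b) Every randomized design-free rule satisfies $\langle e_C\rangle\ge\langle(1-\hat p)/2\rangle-\varepsilon(S)$.*

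Both bounds are attained, by Theorems 1 and 2. Letting $S\to\infty$ and $S/N\to0$ gives a statement in the uniform rare-event form used in [1].

**Corollary 1.** *Suppose that a design-free rule has $e_C(s,n)\le c$ for all $s>N_0$ and $\hat p<p_0$, where $p_0>0$. Then $c\ge1/2$, and $c\ge1$ if the rule is nonrandomized. In particular, if both endpoints of a nonrandomized design-free CI are within $C_0/n$ of the CLT endpoints in this range, then $C_0\ge1/2$.*

## 6. Developments in the Rare-Event Limit

We now let $n\to\infty$ with $s$ fixed, and look at the next order in $s$.

**Definition 6 (Regular Interval).** A nonrandomized interval rule $[\hat p_l,\hat p_u]$ is *regular* if the finite limits

$$l(s)=\lim_{n\to\infty}n\hat p_l(s,n),\qquad u(s)=\lim_{n\to\infty}n\hat p_u(s,n)$$

exist for every $s$, and $u$ is nondecreasing. Its limiting width is $w(s)=u(s)-l(s)$.

The CLT, Wilson's and Exact CIs are regular. Let $G_k$ be a Gamma($k,1$) variable with quantile function $Q_k$. The Cornish–Fisher expansion [7, 8] states that, uniformly for bounded $y$,

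$$Q_k(\Phi(y))=k+y\sqrt k+\frac{y^2-1}{3}+\frac{y^3-7y}{36\sqrt k}+O(1/k). \tag{3}$$

The Exact CI therefore has limiting width

$$w^E(s)=Q_{s+1}(1-\alpha/2)-Q_s(\alpha/2)=2z\sqrt s+1+\frac{z^3+2z}{18\sqrt s}+O(1/s).$$

Since $G_k$ is skewed, moving both endpoints down shortens the interval. However, capped stopping ties the upper endpoint at $s$ to the lower endpoint at about $s+2z\sqrt s$, and this takes back most of the gain. The next theorem gives the balance.

**Theorem 4 (Optimal Width in the Rare-Event Limit).** *Every regular design-free CI satisfies*

$$\limsup_{s\to\infty}\sqrt s\,\big(w(s)-w^E(s)\big)\ge-\frac z{36}.$$

*The Refined CI is regular and design-free, and for it $\sqrt s\,(w(s)-w^E(s))\to-z/36$.*

Dividing by $2z\sqrt s$ gives the relative saving $1/(72s)$.

## 7. Conclusion

We have found the least average width, to order $1/n$, of confidence sets that use only the two counts and are valid under every hit target and budget. In this class the Exact CI is optimal among nonrandomized rules, which supports the recommendation in [1]. The Refined CI shows how little room remains at the next order, and is mainly of theoretical interest. When the design is known, intervals tailored to it can be shorter. We have not determined the rate of $\varepsilon(S)$ in Theorem 3, nor whether Theorem 4 holds without regularity.

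## Appendix A. Proofs

Write $\sigma_n^2=np(1-p)$. Uspensky [18, Chapter VII] shows that, for $\sigma_n\ge5$ and integers $s$,

$$\mathbb P_p(X_n\le s)=\Psi(s+\tfrac12)+O(\sigma_n^{-2})$$

with an absolute constant, where

$$\Psi(x)=\Phi(y)+\frac{(1-2p)(1-y^2)\varphi(y)}{6\sigma_n},\qquad y=\frac{x-np}{\sigma_n}.$$

We have $\Psi'=\varphi(y)/\sigma_n+O(\sigma_n^{-2})$ and $\Psi''=O(\sigma_n^{-2})$. Therefore

$$f_n(s)=\sigma_n^{-1}\varphi\big((s-np)/\sigma_n\big)+O(\sigma_n^{-2}), \tag{4}$$

and $\mathbb P_p(X_n<s)+\theta f_n(s)=\Psi(s-\frac12+\theta)+O(\sigma_n^{-2})$ for $\theta\in[0,1]$. Solving for $y$ gives, as $\sigma_n\to\infty$,

$$\mathbb P_p(X_n<s)+\theta f_n(s)=\Phi(\pm z)\ \Longrightarrow\ s+\theta=np\pm z\sigma_n+c_p+O(1/\sigma_n), \tag{5}$$

where $c_p=\frac12+(1-2p)(z^2-1)/6$.

### Proof of Theorem 2

Fix $U$, and let $p_l,p_u$ be the endpoints of $C^R$. Put $\sigma(p)=\sqrt{np(1-p)}$. At either endpoint, Chebyshev's inequality gives $|s-np|=O(\sigma(p))$. Since $|\sigma(p)^2-\hat\sigma^2|\le|s-np|$, we get $\sigma(p)=\hat\sigma+O(1)$. By (5),

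$$s+1-U=np_u-z\sigma(p_u)+c_{p_u}+O(1/\hat\sigma),\qquad s+U\hat p=np_l+z\sigma(p_l)+c_{p_l}+O(1/\hat\sigma).$$

Thus $np_u-s=z\hat\sigma+O(1)$ and $np_l-s=-z\hat\sigma+O(1)$.

As a function of $np$, $\sigma$ has first derivative $O(1/\sigma)$ and second derivative $-1/(4\sigma^3)$. Hence $\sigma(p_u)+\sigma(p_l)=2\hat\sigma+O(1/\hat\sigma)$. Also $c_{p_u}-c_{p_l}=O(\hat\sigma/n)=O(1/\hat\sigma)$. Subtracting the two displayed equations gives

$$n(p_u-p_l)=2z\hat\sigma+1-U(1+\hat p)+O(1/\hat\sigma).$$

Set $U=0$ for $C^E$, and average over $U$ for $C^R$. ∎

### Proof of Theorem 3

Fix $\lambda\in(0,1]$, with $\lambda=1$ if $C$ is randomized. We show that

$$\sum W\,(|C^E|-|C|)\le\lambda\sum W\,\frac{1+\hat p}{2n}+o(S). \tag{6}$$

We have $\sum W/n\asymp S$, and Theorem 2 gives $e_{C^E}=1+o(1)$ on the support of $W$. So $\lambda=1$ gives (b), and $\lambda\downarrow0$ gives (a). All estimates below are for $S\to\infty$, uniformly in $N$, $C$, and the values of $p$ and the blocks considered.

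**Step 1: Fixing $p$.** Let $r$ be as in (1). Let $r^E$ be the indicator that $\mathbb P_p(X_n\le s)\le\alpha/2$ or $\mathbb P_p(X_n\ge s)\le\alpha/2$. Put $d=r-r^E$ and $\Gamma(p)=\sum Wd$. As in Pratt [12], the left side of (6) equals $\int_0^1\Gamma(p)\,dp$. Put

$$p_1=\frac{S}{2\gamma N},\qquad p_2=\frac{(1+\rho)\gamma S}{2\rho N}\le\frac{1+\rho}2.$$

For large $S$ and $p\notin[p_1,p_2]$, we have $r^E=1$ on the support of $W$, and so $\Gamma(p)\le0$. Now fix $p\in[p_1,p_2]$, so that $pN\asymp S$. Define

$$B=S^{5/8},\qquad L=\lceil S^{3/8}\rceil,\qquad \eta=S^{-3/8},$$

and note that $\eta^2B\to0$.

Replace $r$ by 1 outside the *band* $|s-pn|\le B$. This can only increase $\Gamma$. We will use only designs with $m\asymp N$ and $k-pm=O(L)$. For these, Chernoff's inequality shows that (1) remains true with $\alpha+O(1/S)$ on the right. Moreover, $d$ now vanishes outside the band at every point considered below.

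**Step 2: Pairing budgets with targets.** Define blocks

$$M_i=\{m:\lfloor pm/L\rfloor=i\},\qquad K_i=\{k:\lfloor k/L\rfloor=i\}.$$

We use the $O(S/L)$ indices $i$ with $N/2\le iL/p\le2\gamma N$. Define the *offset* of $(s,n)$ to be $\lfloor s/L\rfloor-\lfloor pn/L\rfloor$.

Fix an integer $H\ge1+2/(\lambda\kappa)$, where $\kappa>0$ is the constant of Step 4, which depends only on $\alpha$. Call a point *central* if its offset lies in $\{1,\dots,H\}$. Since $L=o(\sqrt S)$, central points with $n\asymp N$ have $r^E=0$, and hence $d\ge0$. Let $V_h\ge0$ be the sum of $Wd$ over the points of offset $h$. Choose $h\in\{1,\dots,H\}$ minimizing $V_h$.

For $m\in M_i$, the *column segment* consists of the points $(s,m)$ of offset less than $h$. For $k\in K_{i+h}$, the *row segment* consists of the points $(k,j)$ of offset greater than $h$. Every point with $Wd\ne0$ and offset different from $h$ lies on exactly one segment. Put

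$$A_m=\sum_{\text{column segment}}f_m(s)\,r(s,m),\qquad A'_k=\sum_{\text{row segment}}\frac kjf_j(k)\,r(k,j).$$

The column segment has $s<(i+h)L\le k$, and the row segment has $j<m$. Both therefore consist of outcomes of the design $(k,m)$, and

$$A_m+A'_k\le\alpha+O(1/S)\qquad\text{for all }m\in M_i,\ k\in K_{i+h}. \tag{7}$$

**Step 3: Cutoffs of the Exact CI.** Fix $i$, and put $\sigma^2=iL(1-p)\asymp S$. Define integers $x_m,t_k$ and numbers $\theta_m,\theta'_k\in[0,1)$ by

$$\mathbb P_p(X_m<x_m)+\theta_mf_m(x_m)=\frac\alpha2=\mathbb P_p(\tau_k<t_k)+\theta'_k\,\mathbb P_p(\tau_k=t_k).$$

On a column segment, $r^E=1$ exactly when $s<x_m$. On a row segment, $r^E=1$ exactly when $j<t_k$. We claim that

$$x_m+\theta_m=pm+\xi+o(1),\qquad p(t_k+\theta'_k)=k+\xi'+o(1), \tag{8}$$

where $\xi$ and $\xi'$ do not depend on $m$ or $k$, and both equal $-z\sigma+O(1)$.

The first relation follows from (5), because $\sigma_m=\sigma+O(L/\sigma)$.

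For the second, write $t=t_k$. Chebyshev's inequality for $\tau_k$ gives $pt=k+O(\sigma)$. Hence $\sigma_t=\sigma+O(1)$ and $k/t=p+o(1)$. The defining equation can be written as

$$\mathbb P_p(X_t<k)+(1-\theta'_k)\frac ktf_t(k)=1-\frac\alpha2.$$

So (5) gives $p(t+\theta'_k)=k+p-z\sigma_t-c_p+o(1)$. In particular $pt=k-z\sigma+O(1)$, whence $\sigma_t=\sigma-(1-p)z/2+o(1)$. This proves (8). It also shows that each cutoff lies inside its segment.

**Step 4: The cost of disagreeing with the Exact CI.** On a column segment put

$$D_m=\sum d,\qquad \Delta_m=\sum|d|,\qquad Z_m=\sum_{\text{central}}d,\qquad R_m=\frac{\Delta_m^2}B+Z_m.$$

On a row segment, let $D'_k,\Delta'_k,Z'_k$ be $p$ times the corresponding sums, and put $R'_k=\Delta_k'^2/B+Z'_k$. With $f_*=\varphi(z)/\sigma$, we claim that

$$\frac{A_m-\alpha/2}{f_*}\ge D_m+\kappa R_m-\theta_m-o(1),\qquad \frac{A'_k-\alpha/2}{f_*}\ge D'_k+\kappa R'_k-p\theta'_k-o(1). \tag{9}$$

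Consider a column. We have $A_m-\alpha/2=\sum f_m(s)\,d-\theta_mf_m(x_m)$. Put $v=(s-x_m)/\sigma$. By (4) and (8), in the band,

$$\frac{f_m(s)}{f_*}=\frac{\varphi(v-z)}{\varphi(z)}+O(\eta).$$

On the segment $v\le z+o(1)$, and $d\ge0$ for $v\ge0$ while $d\le0$ for $v<0$. For $v\le3z/2$, the function $\varphi(v-z)/\varphi(z)-1$ has the sign of $v$. Its absolute value is at least $\kappa_0\min(|v|,1)$, where $\kappa_0>0$ depends only on $z$. Therefore

$$\sum\Big(\frac{f_m(s)}{f_*}-1\Big)d\ \ge\ \kappa_0\sum\min(|v|,1)\,|d|-O(\eta\Delta_m).$$

We bound the minimum in two ways. At central points it is at least $\min(z/2,1)$. Throughout the band it is at least $|s-x_m|/(2B)$. Since $|d|\le1$, and at most $2x+1$ integers lie within distance $x$ of $x_m$,

$$\sum|s-x_m|\,|d|\ge\int_0^\infty(\Delta_m-2x-1)_+\,dx\ge\frac{\Delta_m^2}8-\frac14.$$

Averaging the two bounds gives $\kappa_0\sum\min(|v|,1)|d|\ge2\kappa R_m-o(1)$, with $\kappa>0$ depending only on $z$. Finally,

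$$O(\eta\Delta_m)\le\kappa\Delta_m^2/B+O(\eta^2B).$$

This proves the first inequality in (9).

For a row, put $v=p(j-t_k)/\sigma$. In the band $k/j=p(1+O(\eta))$, so (4) and (8) give

$$\frac{(k/j)f_j(k)}{f_*}=p\Big(\frac{\varphi(v-z)}{\varphi(z)}+O(\eta)\Big).$$

The range of $v$ and the sign of $d$ are as before. Each point now carries weight $p$, and the points with $p|j-t_k|\le x$ have total weight at most $2x+1$. The same argument proves the second inequality.

Define

$$\mu=\max_{m\in M_i}(D_m+\kappa R_m-\theta_m),\qquad \mu'=\max_{k\in K_{i+h}}(D'_k+\kappa R'_k-p\theta'_k).$$

Because (7) holds for *every* pair $(k,m)$ and $f_*\asymp S^{-1/2}$, inequality (9) yields

$$\mu+\mu'\le o(1). \tag{10}$$

**Step 5: Rounding.** A bar denotes an average over $M_i$ or $K_{i+h}$, and $\{\cdot\}$ denotes the fractional part. Put

$$\delta_1=\sup_{x,M}\Big|\frac1{|M|}\sum_{m\in M}\{x+pm\}-\frac12\Big|,\qquad \delta_2=p\,\sup_x\Big|\frac1L\sum_{k=1}^L\{x+k/p\}-\frac12\Big|.$$

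Here $x$ is real, and $M$ ranges over integer intervals with $\big||M|-L/p\big|<1$. Write $\delta(p)=\delta_1+\delta_2$.

For every real $x$, the average of $\lfloor x+pm\rfloor$ over $M_i$ is within $\delta_1$ of $x+p\bar m-\frac12$. Likewise, the average of $p\lfloor(x+k)/p\rfloor$ over $K_{i+h}$ is within $\delta_2$ of $x+\bar k-p/2$.

Let $\epsilon=o(1)$ bound the errors in (8). Then $x_m\ge\lfloor pm+\xi-\epsilon\rfloor$ and $t_k\ge\lfloor(k+\xi'-\epsilon)/p\rfloor$. Hence

$$\bar\theta\le\tfrac12+\delta_1+2\epsilon,\qquad p\,\overline{\theta'}\le\tfrac p2+\delta_2+2\epsilon.$$

Together with (10), this gives for every rule

$$\overline{D+\kappa R}+\overline{D'+\kappa R'}\le\frac{1+p}2+\delta(p)+o(1). \tag{11}$$

Now suppose that the rule is nonrandomized, so that $D_m$ and $D'_k/p$ are integers. Since $D_m\le\mu+\theta_m$ and $D'_k\le\mu'+p\theta'_k$, (8) gives

$$x_m+D_m\le\lfloor pm+\xi+\mu+\epsilon\rfloor,\qquad t_k+D'_k/p\le\lfloor(k+\xi'+\mu'+\epsilon)/p\rfloor.$$

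Subtract the lower bounds on $x_m$ and $t_k$, and average. We get $\bar D\le\mu+2\delta_1+2\epsilon$ and $\overline{D'}\le\mu'+2\delta_2+2\epsilon$. Thus

$$\bar D+\overline{D'}\le2\delta(p)+o(1). \tag{12}$$

Take $\lambda$ times (11) plus $1-\lambda$ times (12). For a randomized rule $\lambda=1$, so (12) is not needed. In both cases,

$$\overline{D+\lambda\kappa R}+\overline{D'+\lambda\kappa R'}\le\lambda\frac{1+p}2+2\delta(p)+o(1). \tag{13}$$

**Step 6: Inserting the weights.** Let $W_i=W(iL,iL/p)$. Put $\tilde W=W_i$ on row segments, and $\tilde W=W_iL/(p|M_i|)$ on column segments. Since $\psi$ is Lipschitz and $L/(p|M_i|)=1+O(\eta)$, we have $|\sqrt W-\sqrt{\tilde W}|=O(\eta)$ on the part of each segment inside the band.

On a column segment $\Delta_m=O(B)$. Hence, by the inequality of arithmetic and geometric means,

$$\sum Wd\le\tilde WD_m+O\big(\eta\sqrt{\tilde W}\Delta_m+\eta^2B\big)\le\tilde W\Big(D_m+\lambda\kappa\frac{\Delta_m^2}B\Big)+o(1).$$

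Also $W\le2\tilde W+O(\eta^2)$, and the segment has $O(L)$ central points. Therefore

$$\sum Wd+\frac{\lambda\kappa}2\sum_{\text{central}}Wd\le\tilde W(D_m+\lambda\kappa R_m)+o(1).$$

The same inequality holds on a row segment, with $D'_k,R'_k$ on the right and the left side multiplied by $p$. Sum over all segments, and apply (13) in each block:

$$\Gamma(p)-V_h+\frac{\lambda\kappa}2\sum_{h'\ne h}V_{h'}\le\Big(\lambda\frac{1+p}2+2\delta(p)\Big)\frac Lp\sum_iW_i+o(N).$$

By the choice of $h$ and $H$, the left side is at least $\Gamma(p)$. Moreover,

$$\frac Lp\sum_iW_i=\sum_mW(pm,m)+o(N)=O(N).$$

Consequently,

$$\Gamma(p)\le\lambda\frac{1+p}2\sum_mW(pm,m)+O(N\delta(p))+o(N). \tag{14}$$

**Step 7: Integrating over $p$.** Integrate (14) over $[p_1,p_2]$, and recall that $p_2\asymp S/N$. The last term contributes $o(S)$. After the substitution $x=pm$, the first term contributes at most $\lambda\sum W(1+\hat p)/(2n)+O(1)$. It remains to show that

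$$\frac1{p_2}\int_0^{p_2}\delta(p)\,dp\to0\quad\text{as }L\to\infty,\text{ uniformly in }p_2\in(0,1).$$

For irrational $p$, both $(pm)$ and $(k/p)$ are uniformly distributed modulo 1. So $\delta(p)\to0$ by Koksma's inequality [10, Chapter 2]. Since $\delta\le1$, it follows that $\int_0^1\delta\to0$.

Next, $\delta_2\le p/2$. Comparing the sum in $\delta_1$ with the integral of $\{x\}-\frac12$ gives $\delta_1=O(p+1/L)$.

Hence, for any $x_0>0$, the average in question is $O(x_0+1/L)$ if $p_2\le x_0$. Otherwise it is at most $x_0^{-1}\int_0^1\delta$. Let $L\to\infty$ and then $x_0\downarrow0$. This proves (6). ∎

### Proof of Theorem 4

Write $t=\sqrt s$. Suppose that $l(s)=Q_s(\Phi(-z+h))$ and $u(s)=Q_{s+1}(\Phi(z+h'))$, with $h,h'$ bounded. Then (3) gives

$$w(s)-w^E(s)=t(h'-h)+\frac{2z}3(h+h')+O(h^2+h'^2+t^{-2}). \tag{15}$$

**Attainment.** We first show that

$$\nu(x)=x+(2z+o(1))\sqrt x. \tag{16}$$

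Let $X$ be as in Definition 5, with mean $\mu$ and variance $\sigma^2\le\mu$. Chebyshev's inequality gives $\mu\le x+1+O(\sigma)$ and $y\le\mu+1+O(\sigma)$. In particular $\sigma\le(1+o(1))\sqrt x$.

If $\sigma\le x^{1/4}$, then $y\le x+O(x^{1/4})$. Otherwise, for $y\ge x$, the Berry–Esseen theorem and $a_{y-1}\to\alpha/2$ give $\mu\le x+(z+o(1))\sigma$ and $y\le\mu+(z+o(1))\sigma$. This proves the upper bound in (16). For the lower bound, take $X$ nearly Poisson with mean $x+(z-\epsilon)\sqrt x$, and let $\epsilon\downarrow0$.

By the Poisson limit, the Refined CI has $u(s)=Q_{s+1}(1-b_s)$ and, for $s\ge1$, $l(s)=Q_s(a_s)$. It is regular because $b_s$ is nonincreasing. By (16), $1/\sqrt{\nu(s)}=1/t-z/t^2+o(t^{-2})$. Taylor expansion of $\Phi$ then gives

$$h=-\frac1{6t}-\frac z{72t^2}+o(t^{-2}),\qquad h'=-\frac1{6t}+\frac z{6t^2}+\frac z{72t^2}+o(t^{-2}).$$

Substituting in (15), we obtain

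$$w(s)-w^E(s)=\frac{7z}{36t}-\frac{2z}{9t}+o(1/t)=-\frac z{36t}+o(1/t).$$

**Lower bound.** Consider any regular design-free CI. We first show that

$$\mathbb P(G_{s+1}>u(s))+\mathbb P(G_k<l(k))\le\alpha\qquad\text{if }s<k\text{ and }l(k)\le u(s). \tag{17}$$

Take $\Lambda>u(s)$ and $\epsilon>0$. Use the design $(k,\lceil\Lambda/p\rceil)$, and let $p\to0$. Since $u$ is nondecreasing, the CI eventually misses $p$ whenever the run ends with at most $s$ hits. It also eventually misses $p$ whenever $\epsilon<p\tau_k<l(k)-\epsilon$. These events are disjoint, and their probabilities tend to $\mathbb P(G_{s+1}>\Lambda)$ and $\mathbb P(\epsilon<G_k<l(k)-\epsilon)$. Letting $\Lambda\downarrow u(s)$ and $\epsilon\downarrow0$ proves (17). The same limit under targeted stopping gives $\mathbb P(l(k)\le G_k\le u(k))\ge1-\alpha$.

Suppose, for a contradiction, that $w(s)\le w^E(s)-c/t$ for all large $s$, where $c>z/36$. Then the interval $([l(s),u(s)]-s)/t$ has length at most $2z+o(1)$. By the CLT, its standard normal probability is at least $1-\alpha-o(1)$. It therefore converges to $[-z,z]$. Thus $h=h_s$ and $h'=h'_s$ are defined for large $s$ and tend to zero.

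Let $y=y(s)$ be the largest $k$ with $l(k)\le u(s)$. Then $y=s+(2z+o(1))t$, so $\sqrt y=t+z+o(1)$. By (17), $h_y\le F(h'_s)$, where

$$F(x)=z+\Phi^{-1}\big(\alpha-1+\Phi(z+x)\big)=x-zx^2+O(|x|^3)$$

is increasing near zero.

Let $h^*$ be the value of $h'$ for which the width would equal $w^E(s)-c/t$. Then $h'_s\le h^*$ and $h^*\to0$. Put $g=g_s=th_s$. Solving (15) for $h^*$ gives

$$h^*=\frac gt-\frac{c+4zg/3}{t^2}+O\Big(\frac{1+g^2}{t^3}\Big).$$

Hence

$$h_y\le F(h^*)=\frac gt-\frac{zg^2+4zg/3+c+o(1+g^2)}{t^2}.$$

Multiplying by $\sqrt y=t+z+o(1)$, we get

$$g_y\le g-\frac{z(g+1/6)^2+c-z/36+o(1+g^2)}t\le g-\beta\,\frac{1+g^2}t$$

for some $\beta>0$ and all large $s$.

Since $g/t\to0$, the decrement $\beta(1+g^2)/t$ is $o(1+|g|)$. It follows that

$$\arctan g_y\le\arctan g_s-\frac\beta{2t}$$

for all large $s$. Now iterate $s_{j+1}=y(s_j)$ from a large $s_0$. Then $\sqrt{s_j}\sim zj$, so $\sum_j1/\sqrt{s_j}=\infty$. This forces $\arctan g_{s_j}\to-\infty$, which is impossible. ∎
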